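\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MB}{\mathrm{MB}}

\begin{document}

\title{Mini-Batch or Full Sample: The Two Scenarios of Additional Sampling with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additional sampling method AS-BOX either works with mini-batches forever or eventually switches to the full sample. We ask how the outcome depends on the problem. For strongly convex sums scaled so that unit steps are accepted, a common minimizer of the terms is necessary for the mini-batch scenario. Under strict complementarity it also gives that scenario positive probability. In the degenerate case, the test by which AS-BOX compares projection patterns imposes a further condition: the linearized gradient steps must share an invariant cone of feasible directions. As a consequence, in random consistent nonnegative least squares a single zero entry of the solution forces the full sample almost surely. In general the scenario is algorithmically undecidable, already for five almost identical quadratics with the same minimizer and one nonnegativity constraint. Finally, we relax the pattern test so that the descent guarantee of AS-BOX is retained and a common minimizer becomes the exact criterion.
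\end{abstract}

\textbf{Key words:} Additional Sampling, Projected Gradient Methods, Interpolation, Invariant Cones, Nonnegative Least Squares, Undecidability.

\textbf{MSC Classification:} 90C15, 90C25, 65K05, 15B48, 03D35

\section{Introduction}\label{sec1}
The subject of this paper is the sample size used by a stochastic method for the problem
\begin{equation}\label{problem}
\min_{x\in S} f(x):=\sum_{j=1}^N w_jf_j(x),\qquad S=\{x\in\R^n \mid l\le x\le u\}.
\end{equation}
Here $-\infty\le l_i<u_i\le\infty$, the functions $f_j$ are smooth, and the weights are positive and add up to one. If $N$ is large, it matters a great deal whether the method ends up evaluating a few terms per iteration or all of them.

Adaptive sampling methods make this choice during the run, for instance from variance estimates \cite{byrd,xie}. Additional sampling methods \cite{LSOS,lsnmbb,ipas,proxbb} draw a second, very small sample, and enlarge the batch if the trial step does not decrease the second sample's function sufficiently. The method AS-BOX of Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v ci\'cevi\'c \cite{asbox} adds a test designed for boxes. The batch also grows if the gradient steps of the two samples violate different sets of bounds. We call this the \emph{pattern test}.

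A run belongs to the Mini-batch (MB) scenario if its sample size stays below $N$ forever, and to the Full sample (FS) scenario otherwise. Convergence is proved in \cite{asbox} for both. Which of them occurs is attributed informally to the similarity of the $f_j$ \cite{ipas,asbox}. The FS scenario is known to occur if at every iteration some $f_j$ fails a test \cite{lsnmbb,asbox}, but this is a hypothesis on the run. We know of no criterion in terms of the data.

The natural guess is interpolation. If the $f_j$ have a common minimizer and $f$ is strongly convex, then a fixed batch already gives linear convergence \cite{needell,ma}, so the batch has no need to grow. We prove that this guess is correct under strict complementarity, and that the pattern test makes it false in general. For a class of degenerate quadratic problems we find the exact criterion, which involves a common invariant cone of the matrices $I-\nabla^2f_j$ (Theorem~\ref{cone}). For random consistent nonnegative least squares, it implies that the MB scenario is possible if and only if the solution has no zero entry (Theorem~\ref{nnls}). Our main negative result is that no algorithm can determine the scenario, even for five arbitrarily similar quadratics and a single bound (Theorem~\ref{undec}). On the positive side, both effects disappear if the pattern test ignores the bounds that are very close to the iterate (Theorems~\ref{relconv}--\ref{reltail}).

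Common invariant cones have their own literature. They are understood for $2\times2$ matrices and for simultaneously diagonalizable families \cite{rodman}, while Protasov \cite{protasov} proved that their existence is undecidable for general integer matrices. That theorem does not apply here, because Hessians are symmetric. Lemma~\ref{reduction} overcomes this obstacle and extends the undecidability to orthogonal projections. It starts from the emptiness problem for probabilistic automata of fixed size \cite{blondel,rote}.

{\bf Paper organization.} Section~\ref{sec2} recalls the method. The general criteria are derived in Section~\ref{sec3} and applied to least squares in Section~\ref{sec4}. Undecidability is proved in Section~\ref{sec5}, the relaxed method is analyzed in Section~\ref{sec6}, and Section~\ref{sec7} lists what remains open.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\pi_S$ for the projection onto $S$, $[x]_i$ for the $i$-th entry of $x$, and $e_1$ for the first unit vector. A \emph{word} is a finite sequence of indices $\omega=(j_1,\dots,j_m)$, of length $|\omega|=m$. For an indexed family of maps or matrices $X_j$ we put $X_\omega=X_{j_m}\circ\dots\circ X_{j_1}$. The empty word is allowed and gives the identity.

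\section{Preliminaries}\label{sec2}
A \emph{sample} is a list of independent indices, each equal to $j$ with probability $w_j$. For a list $\J$, let $f_\J$ be the arithmetic mean of the corresponding functions and put
\[
G_\J(x)=x-\nabla f_\J(x),\qquad \Phi_\J(x)=\pi_S(G_\J(x)).
\]
For one index we write $G_j$ and $\Phi_j$. If $x\in S$ and $p=\Phi_\J(x)-x$, then
\begin{equation}\label{desc}
\nabla f_\J(x)^Tp\le-\|p\|^2,
\end{equation}
and $p=0$ exactly when $x$ is stationary for $f_\J$ on $S$ \cite{birgin}. The same holds for $f$ and $d(x)=\pi_S(x-\nabla f(x))-x$. A \emph{bound} is one of the scalar inequalities defining $S$, and $V(y)$ is the set of bounds violated by $y\in\R^n$. In this notation the method of \cite{asbox} reads as follows.

\medskip
\noindent{\bf Algorithm 1: AS-BOX}
\begin{itemize}
\item[\textbf{S0}] Take $x_0\in S$, $N_0<N$, $\beta,c,c_1\in(0,1)$, $C>0$, sizes $1\le D_k\le N$, and $\varepsilon_k>0$ with $\bar\varepsilon:=\sum_k\varepsilon_k<\infty$. Repeat S1--S4 for $k=0,1,\dots$
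\item[\textbf{S1}] If $N_k<N$, draw a sample $\N_k$ of size $N_k$. If $N_k=N$, let $f_{\N_k}=f$. Put $p_k=\Phi_{\N_k}(x_k)-x_k$.
\item[\textbf{S2}] Put $\bar x_k=x_k+t_kp_k$, with the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ such that
\[
f_{\N_k}(\bar x_k)\le f_{\N_k}(x_k)+c_1t_k\nabla f_{\N_k}(x_k)^Tp_k+\varepsilon_k .
\]
If $N_k=N$, end the iteration with $x_{k+1}=\bar x_k$ and $N_{k+1}=N$.
\item[\textbf{S3}] Draw an independent sample $\D_k$ of size $D_k$ and put $s_k=\Phi_{\D_k}(x_k)-x_k$. Evaluate the pattern test and the decrease test,
\begin{gather}
V(G_{\N_k}(x_k))=V(G_{\D_k}(x_k)),\label{pat}\\
f_{\D_k}(\bar x_k)\le f_{\D_k}(x_k)-c\|s_k\|^2+C\varepsilon_k.\label{dec}
\end{gather}
\item[\textbf{S4}] If both hold, keep $N_{k+1}=N_k$; otherwise choose $N_k<N_{k+1}\le N$. Put $x_{k+1}=\bar x_k$ if \eqref{dec} holds, and $x_{k+1}=x_k$ if it does not.
\end{itemize}

We write $\MB$ for the event that $N_k<N$ for all $k$, and $\MB_0\subset\MB$ for the event that $N_k=N_0$ for all $k$. The rule of increase in S4 is arbitrary.

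\begin{assumption}\label{A1}
The gradients $\nabla f_j$ are $L$-Lipschitz on $\R^n$, and $f$ is bounded below on $S$.
\end{assumption}

\begin{assumption}\label{A2}
The $f_j$ are convex, $f$ is $\mu$-strongly convex, and $L<1$. The parameters satisfy $c,c_1\le1/2$ and $\varepsilon_k^{1/k}\to1$.
\end{assumption}

The condition $L<1$ is a scaling of the objective under which S2 never backtracks. Polynomially decaying $\varepsilon_k$, as in the experiments of \cite{asbox}, are admissible. Under A\ref{A2}, problem \eqref{problem} has a unique solution $x^*$. We call it a \emph{common minimizer} if it minimizes every $f_j$ over $S$.

We say that a run \emph{follows} the word $(j_1,\dots,j_m)$ from iteration $k$ if, for $r=1,\dots,m$, both samples of iteration $k+r-1$ consist of copies of $j_r$.

\begin{lemma}\label{basic}
Let Assumptions A\ref{A1} and A\ref{A2} hold, and let $x\in S$.
\begin{itemize}
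\item[a)] Always $t_k=1$. If $N_k<N$, the run follows any given word $\omega$ from iteration $k$ with positive probability. It then passes all tests on the way and reaches $\Phi_\omega(x_k)$.
\item[b)] If $x^*$ is a common minimizer, then $\|\Phi_\J(x)-x^*\|\le\|x-x^*\|$ for every list $\J$. For a sample $\J$ of any size, $\EE\|\Phi_\J(x)-x^*\|^2\le(1-\mu)\|x-x^*\|^2$.
\item[c)] If $\nabla f_j(x^*)=0$ for all $j$, then $\|\Phi_\J(x)-x\|\le L\|x-x^*\|$. In particular, $\Phi_\J(x)\ne x^*$ if $x\ne x^*$.
\end{itemize}
\end{lemma}
\begin{proof}
a) By \eqref{desc} and $L<1$, the step $p=\Phi_\J(x)-x$ satisfies
\[
f_\J(x+p)-f_\J(x)\le\nabla f_\J(x)^Tp+\tfrac12\|p\|^2\le\tfrac12\nabla f_\J(x)^Tp\le-\tfrac12\|p\|^2 .
\]
So $t_k=1$ is accepted, and both tests hold whenever $f_{\D_k}=f_{\N_k}$.

b) Let $z=x-x^*$ and $y=\nabla f_\J(x)-\nabla f_\J(x^*)$. Cocoercivity gives $\|y\|^2\le y^Tz$. Since $\Phi_\J(x^*)=x^*$, we get $\|\Phi_\J(x)-x^*\|^2\le\|z-y\|^2\le\|z\|^2-y^Tz$. Strong convexity gives $\EE(y^Tz)\ge\mu\|z\|^2$.

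c) We have $\|\Phi_\J(x)-x\|\le\|\nabla f_\J(x)\|\le L\|x-x^*\|$.
\end{proof}

\section{Box Constraints: criteria for the scenario}\label{sec3}

\subsection{Common minimizers}
Call iteration $k$ \emph{$m$-safe} if $N_k<N$ and no test can fail in iterations $k,\dots,k+m-1$, whatever samples are drawn. This property is determined by $k$, $x_k$ and $N_k$. The first lemma extends \cite[Lemma 4.3]{ipas} from one iteration to several.

\begin{lemma}\label{safe}
Let Assumption A\ref{A1} hold and let $m\ge1$. The expected number of iterations that have $N_k<N$ and are not $m$-safe is finite. Hence, almost surely (a.s.) on $\MB$, all but finitely many iterations are $m$-safe.
\end{lemma}
\begin{proof}
Each outcome of the two samples in one iteration has probability at least $q=(\min_jw_j)^{2N}$. If $N_k<N$ and $k$ is not $m$-safe, then $N_{k+m}>N_k$ with conditional probability at least $q^m$. In any run this inequality holds for at most $mN$ values of $k$. So the expectation is at most $mNq^{-m}$.
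\end{proof}

The following necessary condition is implicit in the analysis of \cite{asbox}.

\begin{theorem}\label{necessary}
Let Assumptions A\ref{A1} and A\ref{A2} hold. If $\PP(\MB)>0$, then $x^*$ is a common minimizer, and $x_k\to x^*$ a.s.\ on $\MB$.
\end{theorem}
\begin{proof}
Put $s_k^j=\Phi_j(x_k)-x_k$. If $k$ is $1$-safe, then $x_{k+1}=\bar x_k$ and \eqref{dec} holds with $f_{\D_k}=f_j$ for each $j$. The weighted sum of these inequalities is
\begin{equation}\label{mbsum}
f(x_{k+1})\le f(x_k)-c\sum_{j=1}^Nw_j\|s_k^j\|^2+C\varepsilon_k .
\end{equation}
By Lemma~\ref{safe}, a.s.\ on $\MB$ this holds for all large $k$. Then $\{f(x_k)\}$ is bounded, so $\{x_k\}$ is bounded, and $s_k^j\to0$ for every $j$. Every accumulation point is therefore stationary for each $f_j$. By convexity it minimizes each $f_j$ over $S$, so it equals $x^*$.
\end{proof}

All our sufficient conditions come from the next lemma.

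\begin{lemma}\label{stay}
Let Assumptions A\ref{A1} and A\ref{A2} hold, and let $x^*$ be a common minimizer. Let $Z\subset S$ be invariant under all maps $\Phi_\J$. Suppose that, for some $\delta>0$, the pattern test cannot fail when $x_k\in Z$ and $\|x_k-x^*\|\le\delta\varepsilon_k$. Then for every $x_0\in Z$
\begin{equation}\label{staybound}
\PP(\MB_0)>0\qquad\mbox{and}\qquad\PP(\MB_0)\ge1-\Gamma\|x_0-x^*\|^2,
\end{equation}
where $\Gamma$ depends only on $\delta$, $\mu$, $C$, $\{\varepsilon_k\}$ and $g^*=\max_j\|\nabla f_j(x^*)\|$.
\end{lemma}
\begin{proof}
Suppose that $r=\|x_k-x^*\|\le1$. By Lemma~\ref{basic}~b), $\|p_k\|,\|s_k\|\le2r$, and $\|\nabla f_{\D_k}\|\le g^*+r$ on the segment from $x_k$ to $\bar x_k$. Thus
\[
f_{\D_k}(\bar x_k)-f_{\D_k}(x_k)+c\|s_k\|^2\le2r(g^*+r)+2r^2\le(2g^*+4)r .
\]
With $\gamma=\min\{\delta,1/\bar\varepsilon,C/(2g^*+4)\}$, a test can therefore fail at $x_k\in Z$ only if
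\begin{equation}\label{far}
\|x_k-x^*\|>\gamma\varepsilon_k .
\end{equation}
Up to the first failure, the iterates coincide with the sequence $y_0=x_0$, $y_{k+1}=\Phi_{\J_k}(y_k)$ driven by independent samples of size $N_0$. This sequence stays in $Z$. Lemma~\ref{basic}~b) and Markov's inequality, applied to $y_k$, give
\begin{equation}\label{series}
1-\PP(\MB_0)\le\|x_0-x^*\|^2\sum_{k\ge0}\frac{(1-\mu)^k}{\gamma^2\varepsilon_k^2}.
\end{equation}
The series converges by A\ref{A2}, and we let $\Gamma$ be its sum.

For positivity, choose $k_0$ so that the terms with $k\ge k_0$ contribute less than one to the right-hand side of \eqref{series}. By Lemma~\ref{basic}~b), at each point some $\Phi_j$ multiplies the squared distance to $x^*$ by at most $1-\mu$. Hence some word of length $k_0$ satisfies $\|\Phi_\omega(x_0)-x^*\|^2\le(1-\mu)^{k_0}\|x_0-x^*\|^2$. The run follows it with positive probability. Given that it does, the same argument bounds the probability of a later failure by those terms.
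\end{proof}

\begin{theorem}\label{strict}
Let Assumptions A\ref{A1} and A\ref{A2} hold. Suppose that $[\nabla f_j(x^*)]_i\ne0$ for all $j$ whenever $[x^*]_i\in\{l_i,u_i\}$. Then, for every $x_0\in S$, we have $\PP(\MB)>0$ if and only if $x^*$ is a common minimizer. In that case \eqref{staybound} holds.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{necessary}. If $x^*$ is a common minimizer, each $G_j(x^*)$ violates the bounds active at $x^*$ and satisfies the other bounds strictly. The points with this property form an open convex set. For $x$ near $x^*$ this set contains every $G_j(x)$, hence every $G_\J(x)$. So Lemma~\ref{stay} applies with $Z=S$.
\end{proof}

\subsection{Degenerate bounds}
If a model fits its data exactly, all gradients vanish at $x^*$, and Theorem~\ref{strict} covers only interior solutions. We treat solutions on the boundary under the following assumption.

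\begin{assumption}\label{A3}
The $f_j$ are twice differentiable at $x^*$. There is a ball $U$ centered at $x^*$ such that, for $x\in U\cap S$, no bound is violated by all of $G_1(x),\dots,G_N(x)$.
\end{assumption}

The second part holds, for example, if each bounded variable is absent from at least one $f_j$, as is usual with sparse data. Section~\ref{sec4} verifies it for dense random data. Let $T$ be the tangent cone of $S$ at $x^*$, and put
\[
M_j=I-\nabla^2f_j(x^*),\qquad K=\{v\in\R^n\mid M_\omega v\in T\mbox{ for every word }\omega\}.
\]
The set $K$ is a closed convex cone. It is the largest subset of $T$ that is invariant under all $M_j$.

\begin{lemma}\label{free}
Let Assumptions A\ref{A1}--A\ref{A3} hold, and let $x^*$ be a common minimizer. If iteration $k$ is $m$-safe and $x_k\in U$, then $G_\omega(x_k)\in S$ whenever $|\omega|\le m$.
\end{lemma}
\begin{proof}
We show by induction on the length that $G_\omega(x_k)=\Phi_\omega(x_k)$. Suppose this holds for a word with $|\omega|<m$, and let $x=\Phi_\omega(x_k)$. By Lemma~\ref{basic}, $x$ lies in $U\cap S$ and is the iterate $x_{k+|\omega|}$ of a run that follows $\omega$. In that iteration \eqref{pat} holds for all samples, so $V(G_1(x))=\dots=V(G_N(x))$. By A\ref{A3} these sets are empty. Thus $G_j(x)=\Phi_j(x)$ for all $j$.
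\end{proof}

\begin{theorem}\label{cone}
Let Assumptions A\ref{A1}--A\ref{A3} hold. If $\PP(\MB)>0$ for some $x_0\ne x^*$, then
\begin{equation}\label{criterion}
\nabla f_1(x^*)=\dots=\nabla f_N(x^*)=0\qquad\mbox{and}\qquad K\ne\{0\}.
\end{equation}
If the $f_j$ are quadratic, the converse is also true: \eqref{criterion} implies \eqref{staybound} for all $x_0\in x^*+K$ close enough to $x^*$.
\end{theorem}
\begin{proof}
By Theorem~\ref{necessary} and Lemmas~\ref{safe} and~\ref{free}, $x^*$ is a common minimizer and there is a run with $x_k\to x^*$ in which, for each word $\omega$, $G_\omega(x_k)\in S$ for all large $k$. In the limit we get $G_j(x^*)\in S$, so $G_j(x^*)=\Phi_j(x^*)=x^*$. Thus all gradients vanish at $x^*$, and Lemma~\ref{basic}~c) gives $x_k\ne x^*$ for all $k$.

Let $v$ be an accumulation point of the unit vectors $(x_k-x^*)/\|x_k-x^*\|$. The map $G_\omega$ fixes $x^*$ and has derivative $M_\omega$ there. Along a subsequence, the vectors $(G_\omega(x_k)-x^*)/\|x_k-x^*\|\in T$ therefore converge to $M_\omega v$. Since $T$ is closed, $v\in K$.

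For the converse, choose $\rho>0$ such that $x^*+v\in S$ for all $v\in T$ with $\|v\|\le\rho$. Put $Z=\{x^*+v\mid v\in K,\ \|v\|\le\rho\}$. We have $G_j(x^*+v)=x^*+M_jv$ and $\|M_j\|\le1$, and $Z$ is convex. So every $G_\J$ maps $Z$ into $Z\subset S$. Both sides of \eqref{pat} are then empty on $Z$, and Lemma~\ref{stay} applies.
\end{proof}

{\bf Remark 1.} Suppose that only lower bounds are active and that the Hessians have nonpositive off-diagonal entries, as in discretized obstacle problems. Then the $M_j$ are entrywise nonnegative, and $K$ contains the nonnegative orthant. The next section shows that random data behave in the opposite way.

\section{Nonnegativity Constraints: least squares}\label{sec4}
Here we study consistent nonnegative least squares problems,
\begin{equation}\label{ls}
f_j(x)=\tfrac12\big(a_j^T(x-x^*)\big)^2,\qquad S=\R^n_+,\qquad x^*\ge0 .
\end{equation}
If $[x^*]_i=0$ and $z=x-x^*$, then $G_j(x)$ violates the $i$-th bound exactly when
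\begin{equation}\label{viol}
[a_j]_i\,a_j^Tz>[z]_i .
\end{equation}
We use Wendel's theorem \cite{wendel}: $r$ independent, nonzero, orthogonally invariant random vectors in $\R^m$ lie in a common half-space through the origin with probability $2^{1-r}\sum_{s=0}^{m-1}\binom{r-1}{s}$.

\begin{theorem}\label{nnls}
Let $n\ge2$ and $N\ge3n$, and let the parameters be as in A\ref{A2}. Let $a_1,\dots,a_N$ be independent and orthogonally invariant, with $0<\|a_j\|<1$. With probability at least $1-(n+1)e^{-(N-1)/18}$ over these vectors, the following holds for all $x^*\ge0$ and all $x_0\in S\setminus\{x^*\}$:
\[
\PP(\MB)>0\quad\mbox{if and only if}\quad x^*\mbox{ has no zero entry}.
\]
\end{theorem}
\begin{proof}
Almost surely, any $n$ of the vectors are linearly independent and no two are orthogonal. So A\ref{A1} and A\ref{A2} hold, and Theorem~\ref{strict} settles the case $x^*>0$. For the other $x^*$ we verify A\ref{A3} and show that $K=\{0\}$, outside exceptional events that do not depend on $x^*$. Theorem~\ref{cone} then finishes the proof.

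Bounds that are inactive at $x^*$ are not violated by $G_j(x)$ for $x$ near $x^*$. Suppose that \eqref{viol} holds for all $j$, with $[z]_i\ge0$. Let a prime denote deletion of the $i$-th entry. Then
\[
\big([a_j]_i\,a_j'\big)^Tz'>(1-[a_j]_i^2)[z]_i\ge0,\qquad j=1,\dots,N,
\]
so the vectors $[a_j]_i\,a_j'\in\R^{n-1}$ lie in a half-space. Since $n-2\le(N-1)/3$, Wendel's theorem and Hoeffding's inequality bound the probability of this by $e^{-(N-1)/18}$. Excluding these $n$ events gives A\ref{A3}.

Next, let $\Pi$ be the plane orthogonal to $a_1,\dots,a_{n-2}$. Given $\Pi$, the $r=N-n+2$ lines $\Pi\cap a_j^\perp$, $j\ge n-1$, are independent and uniform in $\Pi$. Doubling their angles gives $r$ uniform points on a circle. These lie in a half-circle with probability $r2^{1-r}\le2^{-r/3}\le e^{-(N-1)/18}$, where we used $r\ge2N/3+2\ge6$. We exclude this event as well. Then three of the points a.s.\ cut the circle into arcs shorter than $\pi$. The corresponding lines $\ell_0,\ell_1,\ell_2$ have angles $0<\varphi_1<\varphi_2<\pi$, measured from $\ell_0$, for which $\varphi_1$, $\varphi_2-\varphi_1$ and $\pi-\varphi_2$ are acute. Projecting a vector of $\ell_0$ successively onto $\ell_1,\ell_2,\ell_0$ multiplies it by
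\begin{equation}\label{flip}
\cos\varphi_1\,\cos(\varphi_2-\varphi_1)\,\cos\varphi_2<0 .
\end{equation}

For any index set $J$, the powers of the mean of the matrices $M_j=I-a_ja_j^T$, $j\in J$, converge to the projection onto $\bigcap_{j\in J}a_j^\perp$. Being closed and convex, $K$ is thus invariant under the projections onto the three lines. Also, the only nonzero subspace invariant under all $M_j$ is $\R^n$. Indeed, such a subspace has an element not orthogonal to some $a_j$, so it contains that $a_j$, and then it contains all the others.

Suppose that $K\ne\{0\}$. Then $K$ spans $\R^n$, so projection onto $\ell_0$ produces a nonzero element of $K\cap\ell_0$. By \eqref{flip}, $\ell_0\subset K$. The invariant subspace $K\cap(-K)$ is therefore $\R^n$. This contradicts $K\subset T\ne\R^n$.
\end{proof}

Theorem~\ref{nnls} does not say how fast the sample grows. The next result does, and it does not require A\ref{A2}. Let the $a_j$ be independent copies of a random vector $a$, and let $I_0\ne\emptyset$ be the set of indices of the zero entries of $x^*$. Put $q_i(z)=\PP([a]_i\,a^Tz>[z]_i)$ and
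\[
q^*=\inf\Big\{\max_{i\in I_0}\min\{q_i(z),1-q_i(z)\}\ \Big|\ \|z\|=1,\ [z]_i\ge0\mbox{ for }i\in I_0\Big\}.
\]

\begin{theorem}\label{rate}
If $a$ is standard Gaussian, then $q^*>0.15$. If $a$ is uniform on the sphere $\|a\|^2=\alpha<1$ and $|I_0|>(2/\alpha-1)^2$, then $q^*>0$. In either case let $w_j=1/N$, $D_k=1$ and $N\ge C_0n/(q^*)^2$, where $C_0$ is an absolute constant. Then, with probability at least $1-e^{-n}$ over the data, every iteration with $N_k<N$ and $x_k\ne x^*$ fails the pattern test with conditional probability at least $q^*/2$.
\end{theorem}
\begin{proof}
In the Gaussian case, $[a]_i\,a^Tz-[z]_i=[z]_i(\xi^2-1)+\|z'\|\,\xi\zeta$ with independent standard normal $\xi,\zeta$. This is positive if $|\xi|>1$ and $\xi\zeta>0$, and negative if $|\xi|<1$ and $\xi\zeta<0$. Both events have probability above $0.158$.

In the spherical case, each admissible $z$ has an index $i\in I_0$ with $0\le[z]_i\le|I_0|^{-1/2}<\alpha/(2-\alpha)$. The extreme values of $[a]_i\,a^Tz$ on the sphere are $\alpha([z]_i\pm1)/2$, and they lie strictly on opposite sides of $[z]_i$. So both strict inequalities have positive probability. These probabilities are lower semicontinuous in $z$, and compactness gives $q^*>0$.

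For fixed $i$, the events \eqref{viol} are positivity sets of an $n$-dimensional linear space of functions of $a_j$, so their VC dimension is at most $n$. By the VC law of large numbers \cite[Section 8.3]{vershynin} and the bounded differences inequality, with probability at least $1-e^{-2n}$ their empirical frequencies are all within $O(\sqrt{n/N})$ of their probabilities. Choose $C_0$ so that this error is at most $q^*/2$, and take a union bound over $i\in I_0$. Then at each $x_k\ne x^*$ some bound is violated by at least $Nq^*/2$ of the points $G_j(x_k)$ and satisfied by at least $Nq^*/2$ of them. Whatever $\N_k$ is, one of these two groups fails \eqref{pat}.
\end{proof}

{\bf Remark 2.} If S4 doubles the sample size, the full sample (or $x^*$ itself) is thus reached after at most $2\lceil\log_2N\rceil/q^*$ iterations on average, although the data contain no noise.

\section{A Single Constraint: undecidability}\label{sec5}
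Rote \cite[Theorem 1(c)]{rote} proved that the following is undecidable: given rational stochastic $18\times18$ matrices $A_1,A_2$ and a rational probability vector $b$, is $b^TA_\omega e_1>1/18$ for some word $\omega$? Take $a=\frac1{18}(1,\dots,1)^T-e_1$. It follows that no algorithm decides, for rational $A_1,A_2,a,b$ of this size, whether
\begin{equation}\label{posA}
b^TA_\omega a\ge0\quad\mbox{for all words }\omega .
\end{equation}
We need the same statement for symmetric matrices. A symmetric matrix that performs a transition also performs it backwards, and the unwanted products might be negative. We add two coordinates which detect any change of direction and then outweigh the rest.

\begin{lemma}\label{reduction}
From $A_1,A_2,a,b$ one can compute rational orthogonal projections $P_1,\dots,P_5$ on $\R^{321}$, with $P_1=e_1e_1^T$, such that \eqref{posA} is equivalent to
\begin{equation}\label{posP}
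e_1^TP_\omega e_1\ge0\quad\mbox{for all words }\omega .
\end{equation}
\end{lemma}
\begin{proof}
After scaling by positive rationals, $A_1,A_2,a,b$ have norm at most one. Put
\[
R=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\xi_2=\begin{pmatrix}1\\0\end{pmatrix},\qquad\xi_3=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Consider the directed graph on $\{1,\dots,5\}$ with the following seven edges and labels:
\begin{gather*}
1\to2:\ \begin{pmatrix}a\\ \xi_2\end{pmatrix},\qquad 3\to1:\ \begin{pmatrix}b^T&\xi_3^T\end{pmatrix},\qquad 2\to3,\ 4\to2,\ 5\to2:\ I\oplus R,\\
3\to4:\ A_1\oplus R,\qquad3\to5:\ A_2\oplus R .
\end{gather*}
Any two vertices are joined by at most one edge. Let $B$ be the symmetric matrix with blocks of sizes $1,20,20,20,20$ in which, for each edge $i\to j$, the block $B_{ji}$ is its label and $B_{ij}=B_{ji}^T$. All other blocks are zero. A walk $j_0,\dots,j_m$ may use edges in either direction, and its weight is $B_{j_mj_{m-1}}\cdots B_{j_1j_0}$. Walks from $1$ to $1$ have scalar weights.

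We claim that \eqref{posA} holds if and only if all these scalars are nonnegative. The weight factorizes at each visit to $1$, so it suffices to consider walks $1,i,\dots,j,1$ with no other such visit. Here $i,j\in\{2,3\}$, and the weight is
\[
\sigma+\xi_j^TQ\,\xi_i,\qquad|\sigma|\le1 .
\]
The term $\sigma$ comes from the first $18$ coordinates. The product $Q$ has a factor $R$ for each inner edge used forwards and a factor $R^T$ for each inner edge used backwards. Entrywise, $Q\ge I$, and $Q$ dominates each of its factors. Hence $\xi_j^TQ\xi_i\ge1$, and the weight is nonnegative, with two exceptions. Either $(i,j)=(2,3)$ and all edges are used forwards, or $(i,j)=(3,2)$ and all edges are used backwards. The second kind of walk is the reversal of the first and has the same weight. For the first kind $\xi_3^TQ\xi_2=0$, so the weight is $b^TA_\omega a$, where $\omega$ records the visits to $4$ and $5$. Every $\omega$ occurs, which proves the claim.

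Choose a rational $\tau>0$ for which the $81\times81$ matrix $I+\tau B$ is positive definite. Gaussian elimination gives $I+\tau B=Y^T\Lambda Y$ with rational factors, where $Y$ is unit upper triangular and $\Lambda$ is positive diagonal with $\Lambda_{11}=1$. Write each of the other $80$ diagonal entries as a sum of four rational squares. This gives $I+\tau B=F^TF$, where $F$ is rational, has $321$ rows, and has first column $e_1$. Its column blocks satisfy
\[
F_1=e_1,\qquad F_j^TF_j=I,\qquad F_j^TF_i=\tau B_{ji}\quad(i\ne j).
\]
So $P_j=F_jF_j^T$ is an orthogonal projection. For $\omega=(j_1,\dots,j_m)$, delete consecutive repetitions from the sequence $1,j_1,\dots,j_m,1$. If the result is a walk, then $e_1^TP_\omega e_1$ is its weight times a power of $\tau$. Otherwise $e_1^TP_\omega e_1=0$. Every walk from $1$ to $1$ arises in this way, so the claim gives the lemma.
\end{proof}

Fix a rational $\theta\in(0,1)$, as small as desired. For orthogonal projections $P_1=e_1e_1^T,P_2,\dots,P_5$, consider problem \eqref{problem} with
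\begin{equation}\label{hard}
f_j(x)=\tfrac14\big(\|x\|^2-\theta\|P_jx\|^2\big),\quad w_j=\tfrac15,\quad S=\{x\in\R^{321}\mid[x]_1\ge0\}.
\end{equation}
All five functions are minimized at $x^*=0$, and their Hessians lie between $\frac{1-\theta}2I$ and $\frac12I$.

\begin{theorem}\label{undec}
Fix the parameters of AS-BOX as in A\ref{A2}, and let $[x_0]_1>0$.
\begin{itemize}
\item[a)] If \eqref{posP} holds, then $\PP(\MB_0)>0$. For $x_0=te_1$ we have $\PP(\MB_0)\ge1-\Gamma t^2$, where $\Gamma$ does not depend on the projections.
\item[b)] If \eqref{posP} fails, the full sample is reached a.s., in finite expected time.
\end{itemize}
Consequently, no algorithm decides from the rational data of \eqref{hard} whether AS-BOX reaches the full sample almost surely.
\end{theorem}
\begin{proof}
Here $G_j(x)=M_jx$ with $M_j=\frac12(I+\theta P_j)$, and $T=S$. Assumptions A\ref{A1} and A\ref{A2} hold with $L=\frac12$ and $\mu=\frac{1-\theta}2$. Since $[M_1x]_1=\frac{1+\theta}2[x]_1$, Assumption A\ref{A3} holds for every ball $U$. Moreover,
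\begin{equation}\label{limit}
\Big(\frac{2}{1+\theta}M_j\Big)^m\to P_j\quad(m\to\infty),
\end{equation}
so $K$ is invariant under the $P_j$. Let $W$ be the span of all vectors $P_\omega e_1$. Both $W$ and $W^\perp$ are invariant under the $M_j$, and $e_1\in W$. In particular, $W^\perp\subset K$.

a) The product $M_\omega$ is a combination, with strictly positive coefficients, of the $P_{\omega'}$ over all subsequences $\omega'$ of $\omega$. By \eqref{posP}, all vectors $P_{\omega}e_1$, including $e_1$, therefore lie in $K$. Every $G_\J$ maps $K$ into $K\subset S$, so Lemma~\ref{stay} applies with $Z=K$ and $\delta=1$. This proves the assertion for $x_0=te_1$.

For general $x_0$, choose finitely many words $\omega'$ whose vectors $P_{\omega'}e_1$ span $W$, and let $\omega$ be their concatenation. Then $\Phi_\omega(e_1)=M_\omega e_1$ is a strictly positive combination of elements of $K$ that span $W$. As $W^\perp\subset K$, it is an interior point of $K$. By \eqref{limit}, the direction of $\Phi_1^m(x_0)=M_1^mx_0$ tends to $e_1$. The map $\Phi_\omega$ is continuous and positively homogeneous, so $\Phi_\omega(\Phi_1^m(x_0))\in K$ for large $m$. By Lemma~\ref{basic}~a), the run reaches this point without a failure with positive probability. Lemma~\ref{stay}, applied to the remaining iterations, gives $\PP(\MB_0)>0$.

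b) First we show that $K\cap W=\{0\}$. If $0\ne v\in K\cap W$, then $e_1^TP_\omega v\ne0$ for some word. So $P_1P_\omega v\in K\subset S$ is a positive multiple of $e_1$. Then $e_1\in K$, and the invariance of $K$ under the $P_j$ implies \eqref{posP}, a contradiction. By compactness of the unit sphere of $W$, there is now an $m\ge1$ such that each nonzero $y\in W$ satisfies $[M_\omega y]_1<0$ for some word with $|\omega|\le m$.

Let $y_k$ be the orthogonal projection of $x_k$ onto $W$. Then $y_k\in S$ and $y_0\ne0$. The map $\pi_S$ adds a multiple of $e_1$ that depends only on the first entry, so each $\Phi_\J$ commutes with the projection onto $W$. Hence $y_{k+1}\in\{y_k,\Phi_{\N_k}(y_k)\}$, and $y_k\ne0$ for all $k$ by Lemma~\ref{basic}~c). Since $[M_\omega x_k]_1=[M_\omega y_k]_1$, Lemma~\ref{free} shows that no iteration is $m$-safe. By Lemma~\ref{safe}, the expected number of iterations with $N_k<N$ is finite.

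The last assertion follows from a), b) and Lemma~\ref{reduction}.
\end{proof}

{\bf Remark 3.} Fix $x_0=te_1$ with $\Gamma t^2\le0.01$. Then $\PP(\MB)$ is either $0$ or at least $0.99$, and the two cases cannot be told apart. Also, the expected time in b) has no computable bound. Indeed, let $m$ be the least length of a word violating \eqref{posP}. In the first $m-1$ iterations, every $G_\J(x_k)$ is a nonnegative combination of vectors $P_\omega e_1$ with $|\omega|<m$, so \eqref{pat} holds. By the proof of Lemma~\ref{stay}, \eqref{dec} holds in all these iterations with probability at least $0.99$. A computable bound on the expected time would thus bound $m$ and decide \eqref{posP}. This contrasts with the explicit bound obtained in \cite{asbox} when a failure is assumed possible at every iteration.

{\bf Remark 4.} The restrictions of $P_1,\dots,P_5$ to $W$ share an invariant closed convex cone that is pointed and has nonempty interior if and only if \eqref{posP} holds. If it holds, the vectors $P_\omega e_1$ have pairwise nonnegative inner products and generate such a cone. If it fails, an invariant cone with nonempty interior contains a nonzero multiple of $e_1$, and some $P_1P_\omega$ reverses its sign. So the invariant cone problem of \cite{protasov} is undecidable even for five orthogonal projections.

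\section{Relaxed Pattern Test: AS-BOX-R method}\label{sec6}

\subsection{The Algorithm}
The failures found above concern bounds whose distance from the iterate tends to zero. We exempt such bounds from the comparison, in the spirit of the $\varepsilon$-active sets of Bertsekas \cite{bertsekas}.

\medskip
\noindent{\bf Algorithm 2: AS-BOX-R.} Let $\mathcal{E}_k$ be the set of bounds whose slack at $x_k$ is at most $\eta_k=\sqrt{\varepsilon_k/n}$. Run Algorithm 1 with \eqref{pat} replaced by
\begin{equation}\label{patR}
V(G_{\N_k}(x_k))\setminus\mathcal{E}_k=V(G_{\D_k}(x_k))\setminus\mathcal{E}_k .
\end{equation}
No further evaluations or parameters are needed. Lemmas~\ref{basic}, \ref{safe} and~\ref{stay} and Theorem~\ref{necessary} hold for this method with the same proofs.

\subsection{Convergence analysis}
We first recover the descent inequality of \cite[Theorem 4.1]{asbox}, with the same constant $\bar c$. Neither convexity nor $L<1$ is needed here.

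\begin{theorem}\label{relconv}
Let Assumption A\ref{A1} hold. Almost surely, the iterates of AS-BOX-R satisfy
\[
f(x_{k+1})\le f(x_k)-\bar c\,\|d(x_k)\|^2+\max\{1,C+c\}\,\varepsilon_k
\]
for all large $k$, where $\bar c=\min\{c,c_1,2c_1(1-c_1)\beta/L\}$. Consequently $d(x_k)\to0$, and all accumulation points are stationary, a.s.
\end{theorem}
\begin{proof}
If $N_k=N$, the inequality follows from S2, \eqref{desc} and the usual backtracking bound $t_k\ge\min\{1,2\beta(1-c_1)/L\}$. On $\MB$, we may assume by Lemma~\ref{safe} that $k$ is $1$-safe. Then \eqref{mbsum} holds, since its derivation does not use A\ref{A2}. It remains to prove, for each $i$, that
\begin{equation}\label{coord}
[d(x_k)]_i^2\le\sum_{j=1}^Nw_j[s_k^j]_i^2+\eta_k^2,
\end{equation}
because $n\eta_k^2=\varepsilon_k$.

Let $\phi$ be the projection of $\R$ onto the interval $[\,l_i-[x_k]_i,\ u_i-[x_k]_i\,]$, and let $h_j=-[\nabla f_j(x_k)]_i$. Then $[s_k^j]_i=\phi(h_j)$ and $[d(x_k)]_i=\phi(\sum_jw_jh_j)$. By \eqref{patR}, a bound outside $\mathcal{E}_k$ is violated by all points $G_j(x_k)$ or by none.

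If both bounds on the $i$-th variable are in $\mathcal{E}_k$, then $|[d(x_k)]_i|\le\eta_k$. If neither is in $\mathcal{E}_k$, or if one is violated for all $j$, then $\phi$ is affine on an interval containing all $h_j$. In that case $[d(x_k)]_i=\sum_jw_j[s_k^j]_i$. In the remaining case one bound, say the lower one, is in $\mathcal{E}_k$, and the other is violated for no $j$. Then $\phi$ is convex on an interval containing all $h_j$, and
\[
-\eta_k\le[d(x_k)]_i\le\sum_{j=1}^Nw_j[s_k^j]_i .
\]
In each case Jensen's inequality gives \eqref{coord}. Summing the descent inequality along a run shows that $\sum_k\|d(x_k)\|^2<\infty$, and the continuity of $d$ gives the last assertion.
\end{proof}

For the relaxed method, the natural guess about the scenario is correct with no condition on the active bounds.

\begin{theorem}\label{reliff}
Let Assumptions A\ref{A1} and A\ref{A2} hold, and let $x_0\in S$. For AS-BOX-R we have $\PP(\MB)>0$ if and only if $x^*$ is a common minimizer. In that case \eqref{staybound} holds, with $\Gamma$ depending only on $n$, $\mu$, $C$, $\{\varepsilon_k\}$ and $g^*$.
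\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{necessary}. Let $x^*$ be a common minimizer. If $G_\J(x_k)$ violates a bound outside $\mathcal{E}_k$, then $\eta_k<\|\Phi_\J(x_k)-x_k\|\le2\|x_k-x^*\|$. So both sides of \eqref{patR} are empty when $\|x_k-x^*\|\le\eta_k/2$. Since $\eta_k\ge\varepsilon_k/\sqrt{n\bar\varepsilon}$, Lemma~\ref{stay} applies with $Z=S$ and $\delta=1/(2\sqrt{n\bar\varepsilon})$.
\end{proof}

Far from $x^*$, the probability of $\MB_0$ may be small. If the data are fitted exactly and $c$ is small, the number of increases still has a geometric tail that does not depend on $N$.

\begin{theorem}\label{reltail}
Let Assumptions A\ref{A1} and A\ref{A2} hold, let $\nabla f_j(x^*)=0$ for all $j$, and let $c\le\mu^2/32$. For every $x_0\in S$, the probability that AS-BOX-R increases the sample size more than $m$ times is at most
\[
\Gamma'\,\|x_0-x^*\|^2\,(1-\mu^3/64)^m,
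\]
where $\Gamma'$ depends only on $n$, $\mu$, $C$ and $\{\varepsilon_k\}$.
\end{theorem}
\begin{proof}
Put $r_k=\|x_k-x^*\|$ and $\bar r_k=\|\bar x_k-x^*\|\le r_k$. We may assume that $r_0>0$, so that all $r_k>0$. Let
\[
m_0=\lceil32/\mu^2\rceil,\qquad\kappa=\mu^3/32,\qquad\Psi_k=2^{-\min\{N_k,m_0\}}r_k^2 .
\]
We claim that the conditional expectation of $\Psi_{k+1}$, given the past, is at most $(1-\kappa)\Psi_k$. The map $x\mapsto x-\nabla f(x)$ is $(1-\mu)$-Lipschitz and fixes $x^*$, which settles the case $N_k=N$.

Let $N_k<\min\{m_0,N\}$. The ratio $\Psi_{k+1}/\Psi_k$ is at most $\bar r_k^2/r_k^2$ if the step is accepted, and at most $1/2$ if it is rejected. In both cases it is at most $(1+\bar r_k^2/r_k^2)/2$. By Lemma~\ref{basic}~b), this has expectation at most $1-\mu/2$.

Let $m_0\le N_k<N$. The error $\xi=\nabla f_{\N_k}(x_k)-\nabla f(x_k)$ satisfies $\EE\|\xi\|^2\le r_k^2/m_0$. So $\|\xi\|\le\mu r_k/4$ with probability at least $1/2$. Fix such an $\N_k$. Then $\bar r_k\le(1-3\mu/4)r_k$, and hence $\|p_k\|\ge3\mu r_k/4\ge3\|\xi\|$. By \eqref{desc},
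\[
f(\bar x_k)-f(x_k)\le-\tfrac12\|p_k\|^2+\|\xi\|\,\|p_k\|\le-\tfrac16\|p_k\|^2\le-\tfrac3{32}\mu^2r_k^2 .
\]
Since $\|s_k\|\le r_k$, the variable $X=f_{\D_k}(x_k)-f_{\D_k}(\bar x_k)-c\|s_k\|^2$ has mean at least $\mu^2r_k^2/16$. Also $X\le f_{\D_k}(x_k)-f_{\D_k}(x^*)\le r_k^2/2$. So $X\ge0$, and the step is accepted, with probability at least $\mu^2/8$. The expected relative decrease of $r_k^2$ is therefore at least $\frac12\cdot\frac{\mu^2}8\cdot\frac{3\mu}4\ge\kappa$, which proves the claim.

It follows that $\EE r_k^2\le2^{m_0}(1-\kappa)^kr_0^2$. More than $m$ increases require a failure at some iteration $k\ge m$. By the proof of Theorem~\ref{reliff}, such a failure requires \eqref{far}. The probability in question is thus at most
\[
\sum_{k\ge m}\frac{2^{m_0}(1-\kappa)^kr_0^2}{\gamma^2\varepsilon_k^2}
\le r_0^2\Big(1-\frac\kappa2\Big)^m\sum_{k\ge0}\frac{2^{m_0}}{\gamma^2\varepsilon_k^2}\Big(\frac{1-\kappa}{1-\kappa/2}\Big)^k,
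\]
and the last series converges by A\ref{A2}.
\end{proof}

{\bf Remark 5.} Consider \eqref{ls} with equal weights and independent $a_j$, uniform on the sphere $\|a\|^2=\alpha<1$ in $\R^n$, $n\ge2$. Fix a solution $x^*$ with a zero entry, a point $x_0\ne x^*$, and parameters as in A\ref{A2} with $c<\alpha^2/(32n^2)$. Let S4 double the sample size, and let $N\to\infty$, so that $\nabla^2f\to(\alpha/n)I$. With probability tending to one over the data, AS-BOX reaches the full sample almost surely, by Theorem~\ref{nnls}. For AS-BOX-R the probability of reaching it tends to zero, by Theorem~\ref{reltail}.

\section{Conclusions}\label{sec7}
The scenario of AS-BOX is not determined by how similar the terms are. At degenerate solutions, the pattern test ties it to the existence of a common invariant cone. Such a cone is typically absent in nonnegative least squares with a sparse solution, and for general quadratics the scenario cannot be computed. Ignoring nearly active bounds keeps the descent guarantee and reduces the question to whether the terms have a common minimizer.

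Our criteria assume that unit steps are accepted. We have not classified the scenario when backtracking is active, or at degenerate solutions where A\ref{A3} fails. It also remains open whether the scenario is decidable for least squares, where every Hessian has rank one.

\begin{thebibliography}{99}

\bibitem{bertsekas}
{\sc D. P. Bertsekas,} (1982).
Projected Newton methods for optimization problems with simple constraints,
{\em SIAM Journal on Control and Optimization, 20(2), 221--246.}

\bibitem{birgin}
{\sc E. G. Birgin, J. M. Mart\'inez, \& M. Raydan,} (2000).
Nonmonotone spectral projected gradient methods on convex sets,
{\em SIAM Journal on Optimization, 10(4), 1196--1211.}

\bibitem{blondel}
{\sc V. D. Blondel, \& V. Canterini,} (2003).
Undecidable problems for probabilistic automata of fixed dimension,
{\em Theory of Computing Systems, 36, 231--245.}

\bibitem{byrd}
{\sc R. Bollapragada, R. Byrd, \& J. Nocedal,} (2018).
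Adaptive sampling strategies for stochastic optimization,
{\em SIAM Journal on Optimization, 28(4), 3312--3343.}

\bibitem{LSOS}
{\sc D. Di Serafino, N. Kreji\'c, N. Krklec Jerinki\'c, \& M. Viola,} (2023).
LSOS: Line-search second-order stochastic optimization methods for nonconvex finite sums,
{\em Mathematics of Computation, 92(341), 1273--1299.}

\bibitem{asbox}
{\sc N. Kreji\'c, N. Krklec Jerinki\'c, T. Ostoji\'c, \& N. Vu\v ci\'cevi\'c,} (2025).
AS-BOX: Additional sampling method for weighted sum problems with box constraints,
{\em arXiv:2509.00547.}

\bibitem{ipas}
{\sc N. Kreji\'c, N. Krklec Jerinki\'c, S. Rapaji\'c, \& L. Rute\v si\'c,} (2025).
IPAS: An adaptive sample size method for weighted finite sum problems with linear equality constraints,
{\em arXiv:2504.19629.}

\bibitem{proxbb}
{\sc N. Krklec Jerinki\'c, F. Porta, V. Ruggiero, \& I. Trombini,} (2025).
Variable metric proximal stochastic gradient methods with additional sampling,
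{\em Computational Optimization and Applications,} doi:10.1007/s10589-025-00720-w.

\bibitem{lsnmbb}
{\sc N. Krklec Jerinki\'c, V. Ruggiero, \& I. Trombini,} (2025).
Spectral stochastic gradient method with additional sampling for finite and infinite sums,
{\em Computational Optimization and Applications, 91(2), 717--758.}

\bibitem{ma}
{\sc S. Ma, R. Bassily, \& M. Belkin,} (2018).
The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning,
{\em Proceedings of the 35th International Conference on Machine Learning.}

\bibitem{needell}
{\sc D. Needell, N. Srebro, \& R. Ward,} (2016).
Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,
{\em Mathematical Programming, 155, 549--573.}

\bibitem{protasov}
{\sc V. Yu. Protasov,} (2010).
When do several linear operators share an invariant cone?,
{\em Linear Algebra and its Applications, 433(4), 781--789.}

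\bibitem{rodman}
{\sc L. Rodman, H. Seyalioglu, \& I. M. Spitkovsky,} (2009).
On common invariant cones for families of matrices,
{\em arXiv:0903.0444.}

\bibitem{rote}
{\sc G. Rote,} (2024).
Probabilistic finite automaton emptiness is undecidable for a fixed automaton,
{\em arXiv:2412.05198.}

\bibitem{vershynin}
{\sc R. Vershynin,} (2018).
High-Dimensional Probability,
{\em Cambridge University Press.}

\bibitem{wendel}
{\sc J. G. Wendel,} (1962).
A problem in geometric probability,
{\em Mathematica Scandinavica, 11, 109--111.}

\bibitem{xie}
{\sc Y. Xie, R. Bollapragada, R. Byrd, \& J. Nocedal,} (2020).
Constrained and composite optimization via adaptive sampling methods,
{\em arXiv:2012.15411.}

\end{thebibliography}
\end{document}
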